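# A NOTE ON THE BREAK-EVEN VALUE OF A DISCOUNTED TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

Under two simple hypotheses, the Bayes design for a discounted two-armed Bernoulli bandit is described by one break-even probability. This note determines what kind of function of the discount factor that probability is. Outside two symmetric cases, it is either algebraic of an explicitly given degree, or it has a natural boundary and, barring one coincidence, satisfies no algebraic differential equation. A complete list of the problems solvable in closed form follows. The function also identifies the arms, and it can cross a level arbitrarily many times.

**1. Introduction.** Each day a player observes one of two Bernoulli variables $X$ and $Y$, and on day $n$ is paid $\beta^{n-1}$ times the outcome, $0<\beta<1$. The success probabilities are $x_0>y_0$ under a hypothesis $H_0$ and $x_1<y_1$ under the alternative $H_1$. Kakigi (1983) proved that it is optimal to choose $X$ exactly when the current probability of $H_0$ is at least a break-even value $s^*$. He found $s^*$ in three special cases, in each of which it is a rational function of $\beta$, and bounded it in two others. In all five, $s^*$ is monotone in $\beta$. We ask how far this list can be extended: for which success probabilities is there a formula for $s^*(\beta)$, and what is the function like when there is none?

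The finite horizon problem was solved by Feldman (1962) in the symmetric case. Kelley (1974) treated general two-point priors and determined when the myopic design is optimal. The closest work is that of Keener (1985), who expressed the break-even value through ladder variables and Spitzer series. His infinite series is our starting point. Hirling, Nicoletti and Celani (2025) give a recent account of the two-hypothesis model, with analytical solutions in special cases. Related series occur in the enumeration of lattice paths, where they are algebraic for boundaries of rational slope (Banderier and Flajolet, 2002; Banderier and Wallner, 2019). Bousquet-Mélou (2008) used Galois theory to find the exact degree for excursions of a single walk with two steps. Our natural boundary argument follows the one used by Hecke (1922) for series of fractional parts.

The answer depends on the *slope* of each arm, which is the proportion of successes that leaves the posterior unchanged. Section 3 classifies $s^*(\beta)$ by the two slopes. Section 4 deduces that, apart from the symmetric cases, a closed form exists if and only if both slopes are rational with denominator at most 4. It also shows that a nonconstant $s^*(\beta)$ determines the arms, and that the optimal first choice can change arbitrarily many times as $\beta$ increases.

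**2. Preliminaries.** Write $\bar t=1-t$. An *arm* is a pair $\{a,b\}$ with $0\le b\le a\le1$; thus $X=\{x_0,x_1\}$ and $Y=\{y_0,y_1\}$. For any arm put

$$e_n=\sum_{k=0}^n\binom nk\min(a^k\bar a^{n-k},\,b^k\bar b^{n-k}),\qquad F(\beta)=\exp\sum_{n\ge1}\frac{e_n\beta^n}{n}.$$

Call the arm *regular* if $0<b<a<1$. Its *slope* $\alpha$ and *rate* $\rho$ are then defined by

$$\rho=(a/\alpha)^\alpha(\bar a/\bar\alpha)^{\bar\alpha}=(b/\alpha)^\alpha(\bar b/\bar\alpha)^{\bar\alpha}.$$

The function $t^\alpha\bar t^{\bar\alpha}$ increases up to $t=\alpha$ and then decreases. Hence $b<\alpha<a$, and each $(\alpha,\rho)\in(0,1)^2$ comes from exactly one regular arm. An arm which is not regular is assigned slope $0=0/1$ and rate $\rho=1-a+b$. For such an arm $e_n=\rho^n$ and $F=1/(1-\rho\beta)$.

Two arms are *equivalent* if their rates are equal and their slopes are equal or sum to 1. For $\rho<1$ this means that they coincide, possibly after success and failure are interchanged. Equivalent arms have the same $e_n$. Since $x_0>y_0$ and $x_1<y_1$, the arms $X$ and $Y$ are equivalent exactly in the two symmetric cases

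$$(x_0,y_0)=(y_1,x_1)\qquad\text{and}\qquad x_0+y_0=x_1+y_1=1.$$

The following is a form of the solution of Keener (1985). A short proof is included to cover all parameter values.

THEOREM 1. *At prior probability $s$, the only optimal first choice is $X$ if $s>s^*$ and $Y$ if $s<s^*$, where*

$$R(\beta):=\frac{s^*}{1-s^*}=\frac{y_1-x_1}{x_0-y_0}\cdot\frac{F_X(\beta)}{F_Y(\beta)}.\tag{2.1}$$

PROOF. As in Kakigi (1983), let $v$ be the optimal return, $r^X$ the expected payoff from $X$, and $E^X$ the expectation over the posterior after observing $X$. Put $T^Xf=r^X+\beta E^Xf$, and likewise for $Y$. Kakigi shows that $\Delta=T^Xv-T^Yv$ is non-decreasing, and that $E^X$ and $E^Y$ commute and preserve monotonicity. From $v=T^Yv+\Delta^+=T^Xv+\Delta^-$ we get

$$\Delta=\bar\beta(r^X-r^Y)+\beta E^X\Delta^+-\beta E^Y\Delta^-.\tag{2.2}$$

So $\Delta$ is strictly increasing, with $\Delta(0)<0<\Delta(1)$. By finite horizon approximation it is jointly continuous in $s$ and the four probabilities. Its zero $s^*$ is therefore continuous in those probabilities, and we may assume that they lie in $(0,1)$.

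Let $\xi_n$ and $\eta_n$ be the log-likelihood ratios of $H_0$ to $H_1$ for $n$ observations of $X$ and of $Y$. With expectations under $H_1$, put $Pf(t)=Ef(t+\xi_1)$ and $Qf(t)=Ef(t+\eta_1)$. For $u(t)=(1+Re^t)\Delta(Re^t/(1+Re^t))$, equation (2.2) reads

$$(I-\beta P)u^+-(I-\beta Q)u^-=\bar\beta\{(x_0-y_0)Re^t-(y_1-x_1)\}.\tag{2.3}$$

Let $P_+=\exp(-\sum\beta^nP_n/n)$, where $P_nf(t)=E[f(t+\xi_n);\xi_n>0]$. Define $P_-$ using $\xi_n\le0$, and define $Q_\pm$ similarly. These are commuting bounded operators on the functions which are $O(1+e^t)$. They satisfy $P_+P_-=I-\beta P$ and $Q_+Q_-=I-\beta Q$.

Apply $(P_+Q_-)^{-1}$ to (2.3) and put $t=0$. The left side involves only $u^+$ on $t\le0$ and $u^-$ on $t\ge0$, so it vanishes. The operator multiplies $e^t$ and $1$ by

$$\exp\sum_n\frac{\beta^n}{n}\{\Pr[\xi_n>0\mid H_i]+\Pr[\eta_n\le0\mid H_i]\},$$

with $i=0$ and $i=1$ respectively. The second multiplier divided by the first is $F_X/F_Y$. □

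From now on $\beta$ may be complex. For any arm let $d_n=e_n-e_{n+1}$ and $G=\sum_{n\ge0}d_n\beta^n$. Then

$$(\beta-1)R'/R=G_X-G_Y.\tag{2.4}$$

A function is *differentially algebraic* if it satisfies a nontrivial polynomial equation in the variable, the function and its derivatives. This class contains the algebraic functions and the exponential. It is closed under arithmetic, differentiation and composition.

**3. General form of the break-even value.** The posterior log-odds move on a lattice while an arm of rational slope is played. The following theorem shows that this property decides the nature of $s^*$.

THEOREM 2. (a) *If $X$ and $Y$ are equivalent, then $s^*$ does not depend on $\beta$.*

(b) *Suppose they are not equivalent and have slopes $p/q$ and $p'/q'$ in lowest terms. Then $s^*$ is algebraic over $\mathbb C(\beta)$ of degree exactly*

$$\binom qp\binom{q'}{p'}.$$

*Its Galois group is solvable if and only if $q\le4$ and $q'\le4$.*

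(c) *Suppose they are not equivalent and some slope is irrational. Let $\rho$ be the largest rate among those of the two arms which have irrational slope. Then $s^*$ cannot be continued analytically along any path from $0$ to the circle $|\beta|=1/\rho$.*

(d) *In case* (c), *$s^*$ is not differentially algebraic, except possibly when both slopes are irrational and the two rates are equal.*

We have not settled the exceptional case in (d). It plays no part in Section 4. The proof rests on three lemmas, of which the first adapts the lattice path methods cited in Section 1.

LEMMA 1. *Let a regular arm have slope $p/q$ in lowest terms, and define $\nu>1$ by $a/b=\nu^{q-p}$, $\bar a/\bar b=\nu^{-p}$. Put $\varphi(w)=bw^{q-p}+\bar bw^{-p}$. Let $w_1,\dots,w_q$ be the roots of $\beta\varphi(w)=1$, the first $p$ being those which tend to $0$ with $\beta$. Put $u_i=(1-w_i)/(1-w_i/\nu)$.*

(a) *$(1-\beta)F=u_1\cdots u_p$.*

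(b) *The field $L=\mathbb C(\beta,w_1,\dots,w_q)$ has Galois group $S_q$ over $\mathbb C(\beta)$. Its nonzero branch points are the solutions of $(\rho\beta)^q=1$, and the monodromy at each is a transposition. The monodromy at $0$ has cycle lengths $p$ and $q-p$.*

(c) *If the $n_i$ are integers and $\prod u_i^{n_i}$ is fixed by a permutation, then so is the vector $(n_i)$.*

PROOF. (a) For small $\beta$ and $1\le|w|\le\nu$,

$$1-\beta\varphi(w)=c(\beta)\prod_{i\le p}(1-w_i/w)\prod_{i>p}(1-w/w_i).$$

Take logarithms and compare negative powers of $w$. If $\varphi_n$ is the part of $\varphi^n$ containing the negative powers, then

$$\sum_{i\le p}\log(1-w_i/w)=-\sum_n\beta^n\varphi_n(w)/n.$$

Now $\varphi_n(1)$ and $\varphi_n(\nu)$ are the probabilities, under $b$ and under $a$, that $n$ observations strictly favor $b$. Their difference is $1-e_n$, which gives (a).

(b) The map $w\mapsto1/\varphi(w)$ has degree $q$. It has zeros of orders $p$ at $0$ and $q-p$ at $\infty$. Its other critical points are simple. They are $\omega w_*$, where $\omega^q=1$ and $w_*$ minimizes $\varphi$ on $(0,\infty)$. By the weighted arithmetic-geometric mean inequality $\varphi(w_*)=\rho$, so the critical values are the $q$ distinct numbers $\omega^p/\rho$. Loops round these generate the monodromy group, since $0$ is the only other possible branch point. A transitive group generated by transpositions is $S_q$.

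(c) Suppose $\prod u_i^{k_i}=1$. The point $\beta=1$ is not a branch point, and $\varphi(1)=\varphi(\nu)=1$. By (b), for any $i\ne j$ the roots can be continued to $\beta=1$ so that $w_i=1$ and $w_j=\nu$. There $u_i$ has a simple zero, $u_j$ has a simple pole, and the other factors are finite and nonzero. Hence all the $k_i$ are equal. Apply this to the difference between $(n_i)$ and its permuted vector, whose entries sum to zero. □

LEMMA 2. *For a regular arm there are continuous functions $\Psi_0,\dots,\Psi_3$ of period $1$, with Fourier coefficients $O(k^{-2})$, such that*

$$\sqrt n\,\rho^{-n}d_n=\sum_{j=0}^3n^{-j}\Psi_j(n\alpha)+O(n^{-4}).\tag{3.1}$$

*For some positive $C,\lambda,\mu$, the $k$th Fourier coefficient of $\Psi_0$ is*

$$\frac{C(1-\rho e^{2\pi ik\alpha})}{(\lambda+2\pi ik)(\mu-2\pi ik)}\ne0.\tag{3.2}$$

*Also $\Psi_0(0)>0$, and $\Psi_j(0)/\Psi_0(0)$ is a polynomial of exact degree $j$ in $1/(\alpha\bar\alpha)$, the same polynomial for all arms.*

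PROOF. Put $\lambda=\log\{a\bar\alpha/(\bar a\alpha)\}$, $\mu=\log\{\alpha\bar b/(\bar\alpha b)\}$ and $h(t)=\min(e^{\lambda t},e^{-\mu t})$. If $B_n$ is binomial $(n,\alpha)$, the definition of $\rho$ gives $e_n=\rho^nEh(B_n-n\alpha)$. Therefore

$$d_n=\rho^nE\psi(B_n-n\alpha),\qquad\psi(t)=h(t)-\rho\{\alpha h(t+\bar\alpha)+\bar\alpha h(t-\alpha)\}.$$

The function $\psi$ is continuous and piecewise smooth. It vanishes outside $(-\bar\alpha,\alpha)$, and $\psi(0)=a-b$. By Stirling's series, uniformly for $t=k-n\alpha\in[-1,1]$,

$$\Pr[B_n=k]=(2\pi n\alpha\bar\alpha)^{-1/2}\Big\{\sum_{j=0}^3c_j(t)n^{-j}+O(n^{-4})\Big\},$$

where the $c_j$ are polynomials and $c_0=1$. So (3.1) holds with

$$\Psi_j(x)=(2\pi\alpha\bar\alpha)^{-1/2}\sum_{k\in\mathbb Z}(c_j\psi)(k-x).$$

These functions are continuous and piecewise smooth, which gives the bound on their Fourier coefficients. Evaluating $\int\psi(t)e^{2\pi ikt}dt$ gives (3.2).

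Finally, with $z=1/(\alpha\bar\alpha)$, the $c_j(0)$ are the coefficients of $n^{-j}$ in

$$\exp\Big\{\frac{1-z}{12n}+\frac{z^3-3z^2-1}{360n^3}\Big\}.$$

Their leading terms are $1$, $-z/12$, $z^2/288$ and $139z^3/51840$. □

LEMMA 3. *Let an arm have irrational slope. If $g_n$ satisfies* (3.1) *in place of $d_n$, then $\sum g_n\beta^n$ is not differentially algebraic.*

PROOF. We magnify the series near its circle of convergence. A differential equation would pass to all the limits so obtained, and we show that these limits satisfy no common equation.

*Step 1: an equation for the limits.* Suppose the series is differentially algebraic. Then so is

$$f(w)=\sum_n n^{10}\rho^{-n}g_ne^{2\pi inw},\qquad\operatorname{Im}w>0.$$

The field generated over $\mathbb C$ by $f,f',\dots$ has finite transcendence degree, so finitely many distinct monomials in $f,f',\dots$ are linearly dependent over $\mathbb C$. The same monomials are dependent for every function $c_1f(c_2w+c_3)$. Their Wronskian $W$ is a nonzero differential polynomial with constant coefficients. It vanishes at all these functions, and hence at their locally uniform limits.

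Put $\sigma=21/2$. Lipschitz's summation formula states that for $\tau>1$,

$$\sum_{n\ge1}n^{\tau-1}e^{2\pi inw}=\Gamma(\tau)(-2\pi i)^{-\tau}\sum_{l\in\mathbb Z}(w+l)^{-\tau}.$$

Expand $\Psi_0,\Psi_1,\Psi_2$ in Fourier series and multiply $f$ by a suitable constant. This gives

$$f(w)=\sum_{j=0}^2\sum_{k,l\in\mathbb Z}\gamma_{jk}(w+k\alpha+l)^{j-\sigma}+O((\operatorname{Im}w)^{3-\sigma}),\tag{3.3}$$

where $|\gamma_{jk}|\le C/(1+k^2)$ and $k^2\gamma_{0k}=1-\rho e^{2\pi ik\alpha}+o(1)$ as $|k|\to\infty$.

*Step 2: the limits.* We choose scales $M\le N$, with $M\to\infty$, so that the lattices

$$\Lambda_M=\{(\kappa,\theta)=(k/M,\ N(k\alpha+l)):k,l\in\mathbb Z\}$$

converge to a discrete group $\Lambda$. Let $\|\cdot\|$ denote distance to the nearest integer.

*Case A: $\inf_{k\ge1}k\|k\alpha\|=0$.* Take reduced fractions $J/M$ with $M(M\alpha-J)\to0$ and of constant sign, and let $N=1/|M\alpha-J|$. Then $\theta=(kJ+lM)N/M\pm\kappa$, and $N/M\to\infty$. Hence $\Lambda=\mathbb Z(1,\pm1)$.

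*Case B: $k\|k\alpha\|\ge c>0$ for all $k\ge1$.* Take $N=M$. The lattices have determinant 1, and their nonzero points satisfy $|\kappa\theta|\ge c$ or $|\theta|\ge N$. By Mahler's compactness theorem a subsequence converges to a lattice $\Lambda$ of determinant 1. All its nonzero points satisfy $|\kappa\theta|\ge c$.

In both cases the number of points of $\Lambda_M$ or $\Lambda$ in a unit square is uniformly bounded. By the Borel–Cantelli lemma, almost every $t\in(0,1)$ satisfies

$$|\kappa+t|\ge c_t(1+|\theta|)^{-2}\quad\text{on }\Lambda\tag{3.4}$$

for some $c_t>0$. For such $t$ and for $\tau\ge\sigma$, the series

$$H_{\tau,t}(w)=\sum_{(\kappa,\theta)\in\Lambda}(\kappa+t)^{-2}(w+\theta)^{-\tau}$$

converges locally uniformly in the upper half-plane. We claim that $W$ vanishes at $H_{\sigma,t}$ for almost every $t$.

Put $k_0=\lfloor tM\rfloor$ and

$$f_M(w)=M^2N^{-\sigma}f(w/N-k_0\alpha)/(1-\rho e^{2\pi ik_0\alpha}).$$

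Keep $w$ in a compact set. The error in (3.3) contributes $O(M^2/N^3)\to0$. The term with indices $j,k_0+k,l$ contributes

$$M^2N^{-j}\gamma_{j,k_0+k}(w+\theta)^{j-\sigma}/(1-\rho e^{2\pi ik_0\alpha}).$$

As $(\kappa,\theta)$ tends to a point of $\Lambda$, this tends to $0$ if $j>0$. If $j=0$ it tends to the corresponding term of $H_{\sigma,t}$, because $e^{2\pi ik\alpha}=e^{2\pi i\theta/N}\to1$. In all cases it is bounded by $C(\kappa+t)^{-2}(1+|\theta|)^{2-\sigma}$.

Sum this bound over the points outside the square $[-K,K]^2$. The part with $|\kappa|>2$ tends to $0$ uniformly as $K\to\infty$. For the part with $|\kappa|\le2$, use subadditivity of the cube root and $\int_0^1|\kappa+t|^{-2/3}dt\le6$. The integral over $t$ of the cube root of that part is at most

$$C\sum_{|\kappa|\le2,\ |\theta|>K}|\theta|^{(2-\sigma)/3},$$

which also tends to $0$ uniformly in $M$. Thus $f_M\to H_{\sigma,t}$ locally uniformly in $w$, in measure with respect to $t$. A subsequence converges for almost every $t$, and the claim follows.

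*Step 3: Case A is impossible.* Fix $t$ as in the claim. Here $H=H_{\sigma,t}=\sum_kh_k$, with $h_k=(k+t)^{-2}(w\pm k)^{-\sigma}$. Since $2\sigma$ is odd, continuation round one integer changes the sign of exactly one term. So $W$ vanishes at $H-2\sum_{k\in S}h_k$ for every finite set $S$.

Let $W$ have order $m$ and degree $d$, and let $B$ be the symmetric $d$-linear form of its terms of degree $d$. Put $V_k=(h_k(i),\dots,h_k^{(m)}(i))$. An alternating sum over the subsets $S$ of $\{k_1,\dots,k_d\}$ gives $B(V_{k_1},\dots,V_{k_d})=0$ whenever the indices are distinct. By Vandermonde's determinant, any $m+1$ of the $V_k$ form a basis of $\mathbb C^{m+1}$. Letting the $d$ arguments run through $d$ disjoint bases gives $B=0$, a contradiction.

*Step 4: Case B is impossible.* Consider the nonzero differential polynomials with constant coefficients which, for some $\tau\in\{\sigma,\sigma+1,\dots\}$, vanish at $H_{\tau,t}$ for almost every $t\in(0,1)$. Let $W$ now be one of least order. We show that for $t$ satisfying (3.4), $W$ vanishes at $H_{\tau,t}+u^{-2}$ for almost every $u\in[1,2]$.

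The images of $\Lambda$ under $(\kappa,\theta)\mapsto(z\kappa,\theta/z)$, $z>0$, have determinant 1 and no nonzero vector shorter than $\sqrt{2c}$. Their covering radii are therefore bounded. Consequently there are points $(\kappa_1,T)\in\Lambda$ with $T\to+\infty$ and $|\kappa_1+t|\le C/T$. Put

$$t'=-\kappa_1+uT^{-\tau/2},$$

so that $t'=t+O(1/T)$. Divide the terms of $H_{\tau,t'}$ as follows.

1. The term at $(\kappa_1,T)$ is $u^{-2}T^\tau(w+T)^{-\tau}$, which tends to $u^{-2}$.
2. If $|\theta|\le T^{1/3}$, then (3.4) gives $|\kappa+t'|\ge|\kappa+t|/2$ for large $T$. The sum of these terms tends to $H_{\tau,t}$ by dominated convergence.
3. The sum of the terms with $|\theta|>T^{1/3}$ and $|\kappa|>2$ tends to $0$.
4. Suppose $|\kappa|\le2$, $|\theta|>T^{1/3}$ and $0<|\theta-T|\le T^3$. Since $|\kappa-\kappa_1|\ge c/|\theta-T|$ and $\tau/2>3$, we have $|\kappa+t'|\ge c/(2|\theta-T|)\ge c/(4|\theta|^3)$. These terms total $O(\sum|\theta|^{6-\tau})\to0$.
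5. The remaining terms have $|\kappa|\le2$ and $|\theta-T|>T^3$. Since $\int_1^2|\kappa+t'|^{-2/3}du\le6T^{\tau/3}$, the cube root of the sum of their moduli has integral $O(T^{\tau/3}\,T^{3-\tau})\to0$.

Hence $H_{\tau,t'}\to H_{\tau,t}+u^{-2}$ locally uniformly in $w$, in measure with respect to $u$. For each large $T$, $W$ vanishes at $H_{\tau,t'}$ for almost every $u$. This proves the assertion.

Write $W$ as a polynomial in the undifferentiated function. Since infinitely many constants can be added to $H_{\tau,t}$, each coefficient of this polynomial vanishes at $(H'_{\tau,t},H''_{\tau,t},\dots)$. If $W$ has order zero, this says that $W=0$. Otherwise $H'_{\tau,t}=-\tau H_{\tau+1,t}$ yields an equation of smaller order for $H_{\tau+1,t}$. Both conclusions are contradictions. □

PROOF OF THEOREM 2. Part (a) follows from (2.1).

(b) If neither arm is regular, $R$ is rational. If exactly one is regular, the assertion follows from Lemma 1: the products $u_I=\prod_{i\in I}u_i$ over $p$-element sets $I$ are distinct, and $S_q$ permutes them transitively and faithfully.

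Let both arms be regular, use primes for $Y$, and put $E=L\cap L'$. Suppose $E\ne\mathbb C(\beta)$. A proper normal subgroup of $S_q$ contains no transposition, so $E$ is branched at every solution of $(\rho\beta)^q=1$. These points are then branch points of $L'$. By symmetry, $q=q'$ and $\rho=\rho'$.

As the arms are not equivalent, $p'\notin\{p,q-p\}$. This forces $q\ge5$ and $q\ne6$. Every automorphism of $S_q$ is then inner, and the cycle types at $0$ differ, so $L\ne L'$. The only proper nontrivial normal subgroup of $S_q$ is $A_q$, and hence $E$ is quadratic.

Thus, whether or not $E=\mathbb C(\beta)$, the group $\operatorname{Gal}(L/E)$ is transitive on the roots and on their $p$-element subsets. The corresponding statement holds for $L'$. Since

$$\operatorname{Gal}(LL'/E)=\operatorname{Gal}(L/E)\times\operatorname{Gal}(L'/E),$$

the conjugates of $R$ are all the functions $R(0)u_I/u'_J$ with $|I|=p$ and $|J|=p'$.

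These functions are distinct. If $u_{I_1}/u_{I_2}=u'_{J_1}/u'_{J_2}$, this element lies in $E$ and is fixed by a transitive group. Lemma 1(c) then gives $I_1=I_2$, and likewise $J_1=J_2$. This proves the degree formula.

The Galois group of $LL'$ over $\mathbb C(\beta)$ acts faithfully on the conjugates, so it is the Galois group of $s^*$. It is a subgroup of $S_q\times S_{q'}$ which projects onto both factors. It is therefore solvable exactly when $q,q'\le4$.

(c) By the symmetry of (2.4), we may suppose that $X$ has irrational slope $\alpha$ and rate $\rho$. Let $\alpha'$ be the slope of $Y$. Put $g=G_X-G_Y$ if $\alpha'$ is irrational, and $g=G_X$ otherwise. By Lemma 1, $g=\sum g_n\beta^n$ differs from $(\beta-1)R'/R$ by an algebraic function. By Lemma 2,

$$\sqrt n\,\rho^{-n}g_n=\Psi_0^X(n\alpha)-\Psi_0^Y(n\alpha')+o(1),$$

where the second term is present only when $\alpha'$ is irrational and $Y$ has rate $\rho$.

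If that term is absent, let $\Xi=\mathbb Z\alpha$, taken modulo 1. If it is present, then $\alpha'\not\equiv\pm\alpha$, so the groups $\mathbb Z\alpha$ and $\mathbb Z\alpha'$ differ. Interchanging the arms if necessary, assume $\alpha\notin\mathbb Z\alpha'$, and let $\Xi=\mathbb Z\alpha\setminus\mathbb Z\alpha'$. The complement of a proper subgroup of $\mathbb Z\alpha$ is dense in the circle, so $\Xi$ is dense in either case.

For $k\alpha\in\Xi$, the Cesàro means of $\sqrt n\,\rho^{-n}g_ne^{-2\pi ink\alpha}$ converge to the nonzero number (3.2). By partial summation, $|g(ze^{-2\pi ik\alpha}/\rho)|\to\infty$ as $z\uparrow1$. So $g$ has no meromorphic extension across any arc of $|\beta|=1/\rho$. A continuation of $s^*$ to that circle would provide one, after a small change of path to avoid the finitely many singularities of the algebraic function.

(d) Outside the exceptional case, $g_n$ satisfies (3.1) for the arm $X$, because any contribution from $Y$ is exponentially smaller. If $s^*$ were differentially algebraic, then $g$ would be too, contrary to Lemma 3. □

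**4. Applications.** Say that a function has a *closed form* if it can be obtained from constants, the variable, $\exp$ and $\log$ by finitely many arithmetic operations, compositions, differentiations and indefinite integrations. This is representability by quadratures, and it includes all expressions in radicals.

THEOREM 3. *The function $s^*(\beta)$ has a closed form if and only if $X$ and $Y$ are equivalent or both slopes belong to*

$$\{0,\ \tfrac14,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ \tfrac34\}.$$

*It can then be expressed in radicals. It is rational if and only if the arms are equivalent or neither is regular.*

PROOF. We use two results of Khovanskii (2019, Corollaries 5 and 7). First, a function with uncountably many singular points has no closed form, even if solving algebraic equations is allowed as a further operation. Second, an algebraic function with unsolvable Galois group has no closed form.

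The first result, applied to the function $g$ above, excludes case (c) of Theorem 2. The second excludes case (b) when $q$ or $q'$ exceeds 4. In the remaining cases the Galois group is solvable, so radicals suffice. The last assertion follows from the degree formula. □

The formulas in Theorems 4 and 5 of Kakigi (1983) are cases in which neither arm is regular. In his Theorems 6 and 7, where only bounds are given, $Y$ has slope 0 and everything depends on $X$. For example, take $y_0=y_1=2/5$.

- If $(x_0,x_1)=(4/7,1/7)$, the slope is $1/3$ and $s^*$ is a root of a cubic.
- If $(x_0,x_1)=(16/31,1/31)$, the slope is $1/5$ and $s^*$ is a root of an unsolvable quintic.
- If $(x_0,x_1)=(1/2,1/3)$, the slope is $\log_2(4/3)$ and $s^*$ satisfies no algebraic differential equation.

Although (2.1) involves only the quotient $F_X/F_Y$, both arms can be recovered from it.

THEOREM 4. *Suppose two problems, with arms $X,Y$ and $X',Y'$, have the same nonconstant break-even value on an interval of discount factors. Then $X'$ is equivalent to $X$ and $Y'$ is equivalent to $Y$.*

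PROOF. By (2.1), $e_n^X-e_n^Y-e_n^{X'}+e_n^{Y'}=0$ for all $n\ge0$, and $X$ is not equivalent to $Y$. It is therefore enough to rule out a relation $\sum_Ac_Ae_n^A=0$, with nonzero coefficients, among at most four inequivalent arms.

Distinct geometric sequences are linearly independent, so such a relation contains a regular arm. Take differences to get $\sum c_Ad_n^A=0$; an arm of rate 1 drops out. Let $\rho$ be the largest remaining rate. A nonregular arm of this rate has $d_n=\bar\rho\rho^n$, which by (3.1) would dominate all the other terms. So the arms of rate $\rho$ are regular, and their values of $\alpha\bar\alpha$ are distinct.

Summing over those arms, put $U_j(n)=\sum c_A\Psi_j^A(n\alpha_A)$. Then $\sum_{j\le3}n^{-j}U_j(n)=O(n^{-4})$. An almost periodic sequence which tends to zero vanishes identically, so $U_0,U_1,U_2,U_3$ vanish in turn. Putting $n=0$ and using the last assertion of Lemma 2, we obtain

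$$\sum c_A\Psi_0^A(0)(\alpha_A\bar\alpha_A)^{-j}=0,\qquad j=0,1,2,3.$$

Vandermonde's determinant now gives $c_A=0$, a contradiction. □

If $e_n^X-e_n^Y$ has constant sign, as it does in all of Kakigi's special cases, then (2.1) shows that $s^*$ is monotone. Greater patience then always favors the same arm. In general there is no bound on the number of reversals, even arbitrarily close to Feldman's symmetric case.

THEOREM 5. *For every $m$ there are success probabilities, a prior $s$, and discount factors $\beta_1<\dots<\beta_m$ such that the only optimal first choice at $\beta_j$ is $X$ for odd $j$ and $Y$ for even $j$. The four success probabilities can be taken in any given open interval $I_0\subset(0,1)$.*

PROOF. With $k=\lfloor n\alpha\rfloor$, put

$$\pi_n(\alpha)=\binom{n-1}{k}\alpha^k\bar\alpha^{n-1-k},\qquad S(\alpha,\beta)=\sum_{n\ge1}\beta^n\pi_n(\alpha)\big(k+\tfrac12-n\alpha\big).$$

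Each $\pi_n$ is continuous, and $\pi_n(\alpha)\sim(2\pi n\alpha\bar\alpha)^{-1/2}$. At a reduced fraction $\alpha=p/q$, the right and left limits of $k+\frac12-n\alpha$ are periodic in $n$, with means $1/(2q)$ and $-1/(2q)$. Hence at every rational $\alpha$,

$$S(\alpha+,\beta)\to+\infty,\qquad S(\alpha-,\beta)\to-\infty\qquad\text{as }\beta\uparrow1.$$

Put $\beta_0=0$. Given $I_{j-1}$ and $\beta_{j-1}$, choose a rational point of $I_{j-1}$. Then choose $\beta_j>\beta_{j-1}$ so that the right limit of $S(\cdot,\beta_j)$ at that point is positive and the left limit is negative. On one side of the point there is an open interval $I_j\subset I_{j-1}$ on which $(-1)^{j-1}S(\cdot,\beta_j)>0$. Fix an irrational $\alpha\in I_m$.

Let $\{a,b\}$ be the regular arm with slope $\alpha$ and rate $\rho$, and set

$$y_0=b,\qquad y_1=a,\qquad x_0=a+\epsilon\sqrt{a\bar a},\qquad x_1=b+\epsilon\sqrt{b\bar b}.$$

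For small $\epsilon$ these satisfy $x_0>y_0$ and $x_1<y_1$. Since $n\alpha$ is not an integer, the formula

$$e_n=\Pr[\operatorname{Bin}(n,a)\le k]+\Pr[\operatorname{Bin}(n,b)>k]$$

holds with the same $k$ in a neighborhood of $(a,b)$. Also $e_n$ has Lipschitz constant $n$ in each argument, because $1-e_n$ is a total variation distance between $n$-fold products. We may therefore differentiate term by term:

$$\frac{d}{d\epsilon}\log\frac{F_X(\beta)}{F_Y(\beta)}\bigg|_{\epsilon=0}=-\sum_n\beta^n\{\chi_n(a)-\chi_n(b)\},\qquad\chi_n(t)=\binom{n-1}{k}t^{k+1/2}\,\bar t^{\,n-k-1/2}.$$

Now $\chi_n'(\alpha)=(\alpha\bar\alpha)^{-1/2}\pi_n(\alpha)(k+\frac12-n\alpha)$, and $|\chi_n'|\le Cn$ near $\alpha$. As $\rho\uparrow1$, both $a$ and $b$ tend to $\alpha$. The displayed derivative, divided by $a-b$, therefore tends to $-(\alpha\bar\alpha)^{-1/2}S(\alpha,\beta)$.

Fix $\rho$ close to 1 and then take $\epsilon>0$ small. The four probabilities lie in $I_0$. Since $F_X=F_Y$ at $\epsilon=0$, the ratio $F_X(\beta_j)/F_Y(\beta_j)$ is less than 1 for odd $j$ and greater than 1 for even $j$. By Theorem 1, the prior with odds $(y_1-x_1)/(x_0-y_0)$ has the required property. □
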